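# A Short Proof of the Optimality Theorems for Minimizing Risk Models in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

This paper gives a short, self-contained proof of the main theorems of Wu and Lin on minimizing the probability that the total discounted reward is at most a target. Their hypotheses are unchanged: countably many states, finitely many actions at each state, and a bounded countable set of rewards of either sign. For every horizon, finite or infinite, the optimal value function is the infimum of one fixed family of distribution functions. This gives its right continuity, the optimality equation, and the structure of optimal policies, with no induction or passage to the limit in the horizon. The criterion for an infinite horizon optimal policy independent of targets then follows from one integration.

## 1. INTRODUCTION

The object of study is a discrete-time Markov decision process (MDP)

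$$\Gamma=(S,A,W,P,\beta). \tag{1}$$

Here $S$ is a countable state space, each state $i$ has a finite nonempty action set $A(i)$, and $A=\bigcup_i A(i)$. The reward set $W\subset\mathbb R$ is countable and bounded, and $0<\beta<1$. Action $a$ at state $i$ produces the next state $j$ and the reward $r$ with probability $p^a_{ijr}$. Writing $R_k$ for the reward at stage $k$, put

$$B_n=\sum_{k=1}^{n}\beta^{k-1}R_k,\qquad 0\le n\le\infty. \tag{2}$$

Given a target $x\in\mathbb R$, the problem is to minimize the *risk*, that is, the probability of $\{B_n\le x\}$.

In [2], Sobel derives a recursion for the distribution of the discounted reward under a fixed stationary policy. White [3] and Bouakiz and Kebir [4] study the optimization problem for finite MDPs with nonnegative rewards. In [1], Wu and Lin treat the general model (1) and single out two theorems as main results. Their Theorem 1 solves the finite horizon problem. Their Theorem 7 determines when the infinite horizon problem has an optimal policy independent of targets.

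Ohtsubo and Toyonaga [5, 6] give further existence conditions and relate several threshold criteria. General theories on an enlarged state space are developed by Bäuerle and Rieder [7] and Ávila Pires et al. [8]. The former concerns continuous utilities, and the latter covers the threshold probability for a finite horizon.

The route to these theorems in [1] is long. A joint induction with a measurable selection theorem settles the finite horizon. A limit argument reaches the infinite horizon for nonnegative rewards. An auxiliary MDP and several transformations of policies then remove the sign restriction. Finally, a comparison lemma is proved by another induction and a limit at continuity points.

In this paper both main theorems are deduced directly from two short lemmas valid for all $n\le\infty$. The infinite horizon theorem needs no finite horizon theory. No selection theorem, auxiliary MDP, or comparison lemma is used, and the sign of the rewards plays no part. This comparison is with the proof in [1]; we have not been able to consult the full texts of [5, 6].

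The ingredients have precedents, and our contribution is the shortcut obtained by combining them. The correspondence between policies of the enlarged and original processes, at a fixed initial target, appears in Brázdil et al. [9, Section 2] and Xia and Pan [10, Lemma 4]. Kadota, Kurano, and Yasuda [11] work with the family of attainable reward distributions. Our final integration is the first-order case of the Wasserstein contraction of Bellemare, Dabney, and Munos [12]; see also Rösler [13]. None of these results is assumed below.

Section 2 contains the definitions and the two lemmas. Section 3 treats the finite horizon model, and Section 4 the infinite horizon model.

## 2. DEFINITION AND REDUCTION

We use the policies of [1]. The target starts at $x_1=x$, and a reward $r_k$ changes it to

$$x_{k+1}=(x_k-r_k)/\beta. \tag{3}$$

A *policy* $\pi=(\pi_k,\ k\ge1)$ assigns to each history $(i_1,x_1,a_1,\dots,i_k,x_k)$ a probability distribution on $A(i_k)$, in a Borel manner. Write $\Pi$ for the set of policies and $\Pi_0$ for those which ignore all the targets $x_1,x_2,\dots$. A policy is *deterministic Markov* if each $\pi_k$ selects one action as a function of $(i_k,x_k)$.

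For $0\le n\le\infty$, let $F_n^\pi(i,x)$ be the probability of $\{B_n\le x\}$ when $\pi$ starts from $(i,x)$, and let

$$F_n^*(i,x)=\inf_{\pi\in\Pi}F_n^\pi(i,x). \tag{4}$$

Call $\pi$ *$n$-optimal* if $F_n^\pi=F_n^*$ on $S\times\mathbb R$. With $K=\sup_{r\in W}|r|/(1-\beta)$ we have $|B_n|\le K$. Hence all these functions equal $0$ for $x<-K$ and $1$ for $x\ge K$.

For bounded $u:S\times\mathbb R\to\mathbb R$, define

$$Gu(i,x,a)=\sum_{j\in S,\,r\in W}p^a_{ijr}\,u\Big(j,\frac{x-r}{\beta}\Big),\qquad Tu(i,x)=\min_{a\in A(i)}Gu(i,x,a). \tag{5}$$

We agree that $\infty-1=\infty$. For $1\le n\le\infty$, let $A_n(i,x)$ be the nonempty set of actions minimizing $GF^*_{n-1}(i,x,\cdot)$, and put

$$A_n(i)=\bigcap_{x\in\mathbb R}A_n(i,x). \tag{6}$$

A *plan* $\sigma$ assigns a probability distribution on $A(i_k)$ to each record $(i_1,a_1,r_1,\dots,i_k)$ of states, actions, and rewards. There are only countably many records, so plans are subject to no measurability condition. Write $\Sigma$ for the set of plans and $P_i^\sigma$ for the law of the process under $\sigma$ from state $i$.

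**LEMMA 1.** *Let $0\le n\le\infty$ and $i\in S$. Then*

$$F_n^*(i,x)=\inf_{\sigma\in\Sigma}P_i^\sigma(B_n\le x),\qquad x\in\mathbb R, \tag{7}$$

*and $F_n^*(i,\cdot)$ is a distribution function.*

*Proof.* Once $x$ is fixed, (3) expresses all targets through the rewards, so every policy acts as some plan. Conversely, every plan is a policy, because the rewards can be read from the history as $r_k=x_k-\beta x_{k+1}$. (Histories with such a difference outside $W$ never occur; on them use a fixed action of the current state. Each rule is Borel, being constant on each set of a countable Borel partition.) This proves (7).

By (7), $F_n^*(i,\cdot)$ is nondecreasing. It is right continuous because infima commute:

$$\inf_{y>x}F_n^*(i,y)=\inf_{\sigma}\,\inf_{y>x}P_i^\sigma(B_n\le y)=\inf_\sigma P_i^\sigma(B_n\le x)=F_n^*(i,x).$$

Its limits at $-\infty$ and $+\infty$ are $0$ and $1$, as noted after (4). ∎

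The *continuation* $\pi^{(i,x,a)}$ of a policy $\pi$ is the policy with rules $\pi_k^{(i,x,a)}(\cdot\mid h)=\pi_{k+1}(\cdot\mid i,x,a,h)$. It is called the cut-head policy in [1].

**LEMMA 2.** *Let $1\le n\le\infty$. Then $F_n^*=TF_{n-1}^*$. Moreover, for any $\pi\in\Pi$ and any $(i,x)$, we have $F_n^\pi(i,x)=F_n^*(i,x)$ if and only if both of the following hold:*

(a) $\pi_1(A_n(i,x)\mid i,x)=1$;

(b) *$F_{n-1}^{\pi^{(i,x,a)}}$ and $F_{n-1}^*$ agree at $(j,(x-r)/\beta)$ whenever $\pi_1(a\mid i,x)\,p^a_{ijr}>0$.*

*Proof.* We have $B_n=R_1+\beta B'_{n-1}$, where $B'_{n-1}$ is formed as in (2) from $R_2,R_3,\dots$. Conditioning on the first action and its outcome gives

$$\begin{aligned}
F_n^\pi(i,x)&=\sum_{a\in A(i)}\pi_1(a\mid i,x)\,GF_{n-1}^{\pi^{(i,x,a)}}(i,x,a)\\
&\ge\sum_{a\in A(i)}\pi_1(a\mid i,x)\,GF_{n-1}^*(i,x,a)\ \ge\ TF_{n-1}^*(i,x).
\end{aligned} \tag{8}$$

Thus $F_n^*\ge TF^*_{n-1}$.

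Now fix $(i,x)$, $a\in A_n(i,x)$, and $\varepsilon>0$. For each $(j,r)$, (7) supplies a plan $\sigma^{jr}$ whose $(n-1)$-stage risk at $(j,(x-r)/\beta)$ is within $\varepsilon$ of the infimum. Take $a$ first and, after the outcome $(j,r)$, start $\sigma^{jr}$. This is a plan, and its risk at $(i,x)$ is at most

$$GF^*_{n-1}(i,x,a)+\varepsilon=TF^*_{n-1}(i,x)+\varepsilon.$$

Hence $F_n^*=TF_{n-1}^*$.

It follows that $F_n^\pi(i,x)=F_n^*(i,x)$ exactly when both inequalities in (8) are equalities. For the first this means (b), and for the second it means (a). ∎

By Lemma 2, $A_n(i,x)=\{a\in A(i):GF_{n-1}^*(i,x,a)=F_n^*(i,x)\}$, which is the optimal action set of [1]. Enumerate $A$ and put

$$\delta_n^*(i,x)=\text{the first element of }A_n(i,x),\qquad 1\le n\le\infty. \tag{9}$$

This rule is Borel: it is determined by comparing the finitely many functions $GF^*_{n-1}(i,\cdot,a)$, $a\in A(i)$, and these are monotone by Lemma 1.

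## 3. FINITE HORIZON MODEL

Parts (i)–(iii) below contain the first main theorem of Wu and Lin [1, Theorem 1], together with their Theorem 2. Part (iv) is their Theorem 3.

**THEOREM 1.** *Let $0\le n<\infty$.*

(i) *$F_0^*(i,x)=I_{[0,\infty)}(x)$, and $F_n^*=TF_{n-1}^*$ if $n\ge1$.*

(ii) *$F_n^*(i,\cdot)$ is a distribution function for every $i$.*

(iii) *Some deterministic Markov policy is $n$-optimal. In fact, if $\delta_1,\dots,\delta_n$ are Borel rules with $\delta_k(i,x)\in A_k(i,x)$ everywhere, then every policy beginning with $\delta_n,\dots,\delta_1$ is $n$-optimal.*

(iv) *For $n\ge1$, a policy attains $F_n^*(i,x)$ if and only if it satisfies* (a) *and* (b) *at $(i,x)$.*

*Proof.* Since $B_0=0$, every policy has $F_0^\pi(i,x)=I_{[0,\infty)}(x)$ and is $0$-optimal. Lemmas 1 and 2 now give (i), (ii), and (iv).

Rules as in (iii) exist by (9). A policy beginning with $\delta_n,\dots,\delta_1$ satisfies (a). Its continuations begin with $\delta_{n-1},\dots,\delta_1$, so by induction it satisfies (b). It is therefore $n$-optimal. ∎

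We also recover [1, Theorem 4].

**COROLLARY 1.** *Let $1\le n<\infty$.*

(i) *If $\pi\in\Pi_0$ is $n$-optimal, then $\pi_1(A_n(i)\mid i)=1$, and so $A_n(i)\ne\varnothing$, for every $i$.*

(ii) *If $A_k(i)\neq\varnothing$ for all $i$ and $1\le k\le n$, then $\Pi_0$ contains an $n$-optimal policy.*

*Proof.* By (a), an action with $\pi_1(a\mid i)>0$ belongs to $A_n(i,x)$ for every $x$, which proves (i). For (ii), take $\delta_k(i)\in A_k(i)$ in Theorem 1(iii). ∎

## 4. INFINITE HORIZON MODEL

Write $B$, $F^\pi$, $F^*$, and $A^*$ for $B_\infty$, $F_\infty^\pi$, $F_\infty^*$, and $A_\infty$, and say *optimal* for $\infty$-optimal. The next theorem contains Theorems 5 and 6(i) of [1].

**THEOREM 2.** (i) *$F^*=TF^*$, and $F^*(i,\cdot)$ is a distribution function for every $i$.*

(ii) *Some Borel rule $\delta$ satisfies $GF^*(i,x,\delta(i,x))=F^*(i,x)$ for all $(i,x)$.*

(iii) *A policy is optimal if and only if it satisfies* (a) *and* (b), *with $n=\infty$, at every $(i,x)$.*

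(iv) *Let $b\le\inf W$ and $d\ge\sup W$, and put $b_n=b\beta^n/(1-\beta)$ and $d_n=d\beta^n/(1-\beta)$. Then $F_n^*(i,x-b_n)\downarrow F^*(i,x)$ as $n\to\infty$, and*

$$0\le F_n^*(i,x-b_n)-F^*(i,x)\le F_n^*(i,x-b_n)-F_n^*(i,x-d_n). \tag{10}$$

*Proof.* Parts (i)–(iii) are the case $n=\infty$ of Lemmas 1 and 2 and of (9).

For (iv), the sequence $B_n+b_n$ has increments $\beta^n(R_{n+1}-b)\ge0$ and tends to $B$, while $B\le B_n+d_n$. So, for every plan $\sigma$,

$$P_i^\sigma(B_n\le x-b_n)\ \downarrow\ P_i^\sigma(B\le x)\ \ge\ P_i^\sigma(B_n\le x-d_n).$$

Take the infimum over $\sigma$ and apply (7). The decreasing limit is an infimum over $n$, so it commutes with the infimum over $\sigma$. This gives $F_n^*(i,x-b_n)\downarrow F^*(i,x)\ge F_n^*(i,x-d_n)$, and (10) follows. ∎

We come to the second main theorem [1, Theorem 7]. Its proof uses only Section 2.

**THEOREM 3.** *The class $\Pi_0$ contains an optimal policy if and only if $A^*(i)\ne\varnothing$ for every $i\in S$. In that case, any choice $\delta(i)\in A^*(i)$, used at every stage, is optimal.*

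*Proof.* Suppose that $\pi\in\Pi_0$ is optimal. By Lemma 2(a), an action with $\pi_1(a\mid i)>0$ lies in $A^*(i,x)$ for every $x$. Hence $A^*(i)\ne\varnothing$.

Conversely, choose $\delta(i)\in A^*(i)$ for each $i$, let $\pi=(\delta,\delta,\dots)\in\Pi_0$, and put $u=F^\pi-F^*$. Then $0\le u\le1$, and $u(i,\cdot)$ vanishes outside $[-K,K]$. Since $\pi$ is a plan, $F^\pi(i,\cdot)$ is a distribution function. By Lemma 1, $u(i,\cdot)$ is therefore right continuous. Set

$$M=\sup_{i\in S}\int_{\mathbb R}u(i,x)\,dx\le 2K.$$

The policy $\pi$ is its own continuation, so the first line of (8) reads $F^\pi(i,x)=GF^\pi(i,x,\delta(i))$. The choice of $\delta$ gives the same identity for $F^*$. Subtracting, and integrating the resulting nonnegative series term by term, we get

$$\int_{\mathbb R}u(i,x)\,dx=\sum_{j,r}p^{\delta(i)}_{ijr}\int_{\mathbb R}u\Big(j,\frac{x-r}{\beta}\Big)dx=\beta\sum_{j,r}p^{\delta(i)}_{ijr}\int_{\mathbb R}u(j,y)\,dy\le\beta M. \tag{11}$$

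Thus $M\le\beta M$, and so $M=0$. A nonnegative right continuous function with integral zero vanishes everywhere. Hence $F^\pi=F^*$. ∎

*Remark 1.* In (11), the weights $p^{\delta(i)}_{ijr}$ leave the integral because $\delta$ does not depend on $x$. This restriction is essential: Example 2 of [1] exhibits a target-dependent rule which always selects from $A^*(i,x)$ and yet does not give an optimal policy.
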